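# SHARP STEP-SIZE CAPS FOR THE REGULARIZED PROJECTED REFLECTED GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maingé proved that a viscosity regularization of the projected reflected gradient method converges strongly for monotone Lipschitz variational inequalities, with varying step-sizes that stay below a fixed cap. We determine how far the cap can be lifted. For nonincreasing weights $\alpha_n$ whose reciprocals have bounded increments, we give a necessary and sufficient condition for a sequence of caps $\nu_n$ to guarantee convergence. If $\alpha_n=(n+2)^{-\omega}$ with $0<\omega<1$ and the caps are nondecreasing, the condition is $\log\nu_n=O(n^\omega)$. If the cap is deleted from Maingé's line search, the iterates can be unbounded, for an affine mapping and a suitable closed convex set in $\mathbb R^6$. The regularization causes this failure: without it, the uncapped method converges weakly in every Hilbert space.

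**Key Words and Phrases:** Variational inequality, reflected gradient method, viscosity method, line search, unbounded step-sizes, counterexample.

**2020 Mathematics Subject Classification:** 47J20, 47J25, 65K15, 90C33.

## 1. Introduction

Let $C$ be a closed convex subset of a real Hilbert space $H$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$, and let $P_C$ be the metric projection onto $C$. We are concerned with the problem

$$\text{find } u\in C \text{ such that } \langle Au,x-u\rangle\ge0\quad\forall x\in C. \tag{1.1}$$

We always suppose that its solution set $S$ is nonempty and that $A:H\to H$ satisfies, for some $L>0$,

$$\langle Ax-Ay,x-y\rangle\ge0,\qquad |Ax-Ay|\le L|x-y|\qquad\forall (x,y)\in H^2. \tag{1.2}$$

The extra-gradient method of Korpelevich [6] uses two projections and two values of $A$ per iteration. Malitsky [9] halved both counts with the scheme

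$$x_{n+1}=P_C\big(x_n-\lambda A(2x_n-x_{n-1})\big),\qquad 0<\lambda<(\sqrt2-1)/L. \tag{1.3}$$

Maingé and Gobinddass [8] and Malitsky [10] then tied the amount of reflection to the ratio of consecutive step-sizes. This gives line searches that need no extra projection and that let the step-sizes increase. Maingé [7] added a viscosity term, in the sense of Halpern [5] and Moudafi [12], and obtained convergence in norm to a selected solution.

The convergence theorems of [7] and [10] for general $C$ impose an upper bound, or *cap*, on the step-sizes. Since its value is arbitrary, the cap looks like an artifact of the proofs, and it has been removed from several related methods. Malitsky [10] observed that it is not needed when $C$ is affine. Alacaoglu, Böhm and Malitsky [1] removed it from the ergodic estimates for the golden ratio algorithm of [11]. In finite dimensions, convergence of the iterates without a cap was recently proved by Soe, Tam and Vetrivel [14] for a golden ratio method, and by Ou, Themelis and Latafat [13] for a forward-reflected-backward method with a growth rule of the same type as in [7]. These results concern methods without regularization.

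We show that the regularized method behaves differently. With no viscosity term the cap can indeed be deleted, in any Hilbert space. With the viscosity term, deleting it can make the iterates unbounded. The cap may nevertheless tend to infinity very quickly, and for regular weights we find exactly how quickly. To our knowledge, neither the divergence nor this threshold has been observed before.

Our example prescribes a zigzagging trajectory and builds a convex set around it. In this respect it follows Bolte and Pauwels [2], whose counterexamples include a Tikhonov path of infinite length.

## 2. The algorithm and the main results

### 2.1. The regularized method

We write $\dot x_n=x_n-x_{n-1}$ and $F=I-Q$, where $Q$ is the contraction below. The method of [7] is as follows.

**Algorithm 2.1:**

(**Step 0**) Choose $\delta\in(0,1]$, $\lambda_{-2},\lambda_{-1}>0$, $x_{-1},x_0\in C$ and $y_{-1}\in H$, together with $Q$ and $(\alpha_n)$ satisfying

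(C1) $Q:C\to C$ is $\rho$-Lipschitz continuous for some $\rho\in[0,1)$;

(C2) $\alpha_n\in(0,1]$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

(**Step 1**) For $n\ge0$, choose $\lambda_n>0$, put $\theta_n=\lambda_n/(\delta\lambda_{n-1})$ and compute

$$y_n=x_n+\theta_n\dot x_n, \tag{2.1a}$$
$$x_{n+1}=P_C(x_n-\alpha_nFx_n-\lambda_nAy_n). \tag{2.1b}$$

The intended limit is the unique point $x_*\in S$ such that

$$\langle Fx_*,u-x_*\rangle\ge0\quad\forall u\in S. \tag{2.2}$$

The *unregularized method* is (2.1) with $\alpha_n\equiv0$. Some of our results also use

(R1) $(\alpha_n)$ is nonincreasing and $\alpha_0<1$;

(R2) $\sup_n(1/\alpha_{n+1}-1/\alpha_n)<\infty$.

Conditions (C2), (R1) and (R2) hold for $\alpha_n=(n+2)^{-\omega}$ with $0<\omega\le1$.

### 2.2. Step-size rules and main results

#### 2.2.1. General rules

Fix $c\in(0,\delta(\sqrt2-1))$. Apart from the cap, the rules of [7] are

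$$\lambda_n|Ay_n-Ay_{n-1}|\le c\,|y_n-y_{n-1}|, \tag{2.3a}$$
$$\lambda_n\le r_n:=\lambda_{n-1}\Big(\delta+\frac{\lambda_{n-1}}{\lambda_{n-2}}\Big)^{1/2}, \tag{2.3b}$$
$$\inf_n\lambda_n>0. \tag{2.3c}$$

By [7, Theorem 2.1], they yield $x_n\to x_*$ if $\delta<1$, $\sup_n\alpha_{n-1}/\alpha_n<\infty$ and $\sup_n\lambda_n<\infty$. We replace the last condition by $\lambda_n\le\nu_n$, for a given sequence $\nu=(\nu_n)\subset[1,\infty]$.

The largest asymptotic growth factor allowed by (2.3b) is

$$l=\tfrac12\big(1+\sqrt{1+4\delta}\big)\in(1,2),\qquad l^2=l+\delta.$$

The *mass* of a set $J$ of indexes is $\alpha(J)=\sum_{j\in J}\alpha_j$. An interval of integers $[m,n]$ is *free* if $\nu_j\ge l^{j-m}$ for all $j\in[m,n]$. We put

$$M(\nu)=\sup\{\alpha(J)\mid J\text{ is a free interval}\}. \tag{2.4}$$

**Theorem 2.1.** *Let $(\alpha_n)$ satisfy (C2) and (R1), and let $(\nu_n)\subset[1,\infty]$.*

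*(a) Suppose that (R2) holds and $M(\nu)<\infty$. Then every sequence generated by Algorithm 2.1 under (2.3) and $\lambda_n\le\nu_n$ converges strongly to $x_*$.*

*(b) Suppose that $M(\nu)=\infty$. Then there are a solvable problem (1.1) in $\mathbb R^6$ with $A$ affine and monotone, a constant mapping $Q:C\to C$, initial data, and step-sizes satisfying (2.3) and $\lambda_n\le\nu_n$, for which $(x_n)$ is unbounded.*

**Corollary 2.1.** *Let $\alpha_n=(n+2)^{-\omega}$. Conditions (2.3) and $\lambda_n\le\nu_n$ guarantee strong convergence on all problems*

*(i) if and only if $\log\nu_n=O(n^\omega)$, when $0<\omega<1$ and $(\nu_n)$ is nondecreasing;*

*(ii) if and only if $\beta<l$, when $\omega=1$ and $\nu_n=\beta^n$ with $\beta\ge1$.*

*Proof.* A free interval $[m,n]$ satisfies $n-m\le\log_l\nu_n$. Under either stated bound, this keeps $m/n$ away from zero for large $n$, and $\alpha([m,n])\le(n-m+1)\alpha_m$ is bounded.

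If the bound in (i) fails, then for each $k$ the interval $[m,m+\lfloor km^\omega\rfloor]$ is free for infinitely many $m$, and its mass tends to $k$. If $\beta\ge l$ in (ii), every interval is free. □

In the following situations no cap is needed.

**Theorem 2.2.** *Assume (2.3).*

*(a) The unregularized method converges weakly to a point of $S$.*

*(b) If $C$ is a finite intersection of closed half-spaces, Algorithm 2.1 converges strongly to $x_*$, and $\langle Ax_*,x_n-x_*\rangle=0$ for all large $n$.*

*(c) If $\lambda_n\le(1-\chi\alpha_n)r_n$ for some $\chi>0$ and all large $n$, Algorithm 2.1 converges strongly to $x_*$.*

#### 2.2.2. The line search

Let $\gamma\in(0,1)$ and $(\bar\nu_n)\subset[1,\infty]$.

**Procedure PRGS:** take $\lambda_n=\gamma^ir_n$, where $i\ge0$ is the least integer for which $\lambda_n\le\bar\nu_n$ and (2.3a) hold. The point $y_n$ is recomputed for each trial value.

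In [7] the sequence $(\bar\nu_n)$ is a finite constant.

**Lemma 2.1.** *Procedure PRGS is well defined and its step-sizes satisfy (2.3), with $\lambda_n\ge\underline\lambda:=\delta l^{-2}\min\{\lambda_{-1},\gamma,\gamma c/L\}$.*

Divergence does not require an adversarial choice of step-sizes. It occurs for the line search itself.

**Theorem 2.3.** *Let $(\alpha_n)$ satisfy (C2) and (R1), and let $\gamma\in(0,1)$. There are a solvable problem (1.1) in $\mathbb R^6$ with $A$ affine and monotone, a constant mapping $Q:C\to C$ and initial data such that Algorithm 2.1, with Procedure PRGS and $\bar\nu_n\equiv\infty$, generates an unbounded sequence $(x_n)$.*

By Theorem 2.2(a), the same line search converges on the same problem when the regularization is switched off. The three theorems are proved in Section 6.

**Remark 2.1.** Theorem 2.2(c) provides a repair without a cap: start the backtracking from $(1-\alpha_n/2)r_n$ instead of $r_n$. The proof of Lemma 2.1 shows that (2.3c) still holds.

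**Remark 2.2.** The sets $C$ in our examples are unbounded and depend on the parameters of the method. We do not know whether the dimension can be lowered, or whether (R2) is needed in Theorem 2.1(a).

## 3. Preliminary estimates

In Sections 3 and 4 we assume (2.3). The letter $K$ denotes constants that do not depend on the indexes and may change from line to line. Section 3 also covers $\alpha_n\equiv0$.

### 3.1. Estimates on the step-sizes

Put $h_n=\lambda_n/\lambda_{n-1}$, $\bar h=\max\{l,h_{-1}\}$ and

$$\pi_n=\Big(\frac{\lambda_n}{r_n}\Big)^2=\frac{h_n^2}{\delta+h_{n-1}}\in(0,1],\qquad\kappa_n=1-\pi_n,\qquad\Pi_{m,n}=\prod_{j=m+1}^n\pi_j.$$

**Lemma 3.1.** *For $-1\le m\le n$ we have $h_n\le\bar h$ and*

$$\lambda_n\ge\delta\,l^{\,n-m-2}\,\Pi_{m,n}\lambda_m, \tag{3.1a}$$
$$\Pi_{m,n}\ge(\lambda_n/\lambda_m)^2\,\bar h^{-2(n-m)}. \tag{3.1b}$$

*Proof.* Since $\delta+\bar h\le\bar h^2$, induction gives $h_n\le\bar h$. Hence $\pi_j\ge h_j^2/\bar h^2$, and (3.1b) follows.

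Let $\varphi_j=\min\{1,h_j/l\}$. From $\delta+h_{j-1}\ge l^2\varphi_{j-1}$ we get $\varphi_j^2\ge\pi_j\varphi_{j-1}$. For $n>m$, multiply these inequalities for $m+2\le j\le n$ by $\varphi_{m+1}^2\ge\pi_{m+1}\delta/l^2$. This gives $\prod_{j=m+1}^n\varphi_j\ge\delta l^{-2}\Pi_{m,n}$, which implies (3.1a). □

*Proof of Lemma 2.1.* Every trial value not exceeding $\min\{1,c/L\}$ is accepted. So the search stops, and a step-size obtained after a rejection is at least $\gamma\min\{1,c/L\}$. Let $m\le n$ be the last index with a rejection, or $m=-1$ if there is none. Then $\Pi_{m,n}=1$, and (3.1a), which uses only (2.3b), gives the bound.

For the variant in Remark 2.1, we have $\pi_j=(1-\alpha_j/2)^2$ for $m<j\le n$. The same argument applies because $l(1-\alpha_j/2)^2\ge1$ for all but finitely many $j$. □

Set $\mu_n=\lambda_n(1+\theta_n)$, so that $\lambda_n\le\mu_n\le K\lambda_n$. Since $\lambda_n\theta_n=\pi_n\mu_{n-1}$, we have

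$$\lambda_n\phi(y_n)=\mu_n\phi(x_n)-\pi_n\mu_{n-1}\phi(x_{n-1})\quad\text{for every affine map }\phi. \tag{3.2}$$

### 3.2. Estimates on one iteration

Let $f_n=\alpha_nFx_n$. For $n\ge1$, the projection defining $x_n\in C$ is characterized by

$$\langle g_n,x-x_n\rangle\ge0\quad\forall x\in C,\qquad\text{where } g_n=Ay_{n-1}+\frac{\dot x_n+f_{n-1}}{\lambda_{n-1}}. \tag{3.3}$$

Put $D_n=|y_{n-1}-x_{n-1}|^2+|x_n-y_{n-1}|^2+|f_{n-1}|^2$ and $\sigma=\frac14(\delta-(1+\sqrt2)c)>0$. The next lemma is the basic estimate of [9] and [7], arranged so that it holds at every point of $C$ and uses no cap.

**Lemma 3.2.** *There are numbers $Y_n\in[\sigma D_n,KD_n]$ such that $X_n(u):=|x_n-u|^2+Y_n$ satisfies, for all $u\in C$ and $n\ge1$,*

$$X_{n+1}(u)\le X_n(u)-\sigma(D_n+D_{n+1})-2\lambda_n\langle Ay_n,y_n-u\rangle-2\langle f_n,x_n-u\rangle+K|f_n|^2. \tag{3.4}$$

*Proof.* Write $a_n=|y_n-x_n|$ and $b_n=|x_n-y_{n-1}|$. By (3.3) at index $n+1$,

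$$|x_{n+1}-u|^2\le|x_n-u|^2-|\dot x_{n+1}|^2+2\langle f_n+\lambda_nAy_n,u-x_{n+1}\rangle.$$

Adding (3.3) with $x=x_{n+1}$ to $\theta_n$ times (3.3) with $x=x_{n-1}$ gives $\langle g_n,x_{n+1}-y_n\rangle\ge0$. Multiply this by $2\lambda_n$ and use $h_n\dot x_n=\delta(y_n-x_n)$ to obtain

$$2\lambda_n\langle Ay_{n-1},y_n-x_{n+1}\rangle\le\delta\big(|\dot x_{n+1}|^2-a_n^2-b_{n+1}^2\big)+2\bar h|f_{n-1}|b_{n+1}.$$

By (2.3a),

$$2\lambda_n\langle Ay_n-Ay_{n-1},y_n-x_{n+1}\rangle\le2c(a_n+b_n)b_{n+1}\le c\big((1+\sqrt2)a_n^2+b_n^2+\sqrt2\,b_{n+1}^2\big).$$

Since $\delta\le1$ and $|\dot x_{n+1}|\le a_n+b_{n+1}$, the three inequalities add up to

$$\begin{aligned}|x_{n+1}-u|^2+cb_{n+1}^2\le{}&|x_n-u|^2+cb_n^2-4\sigma(a_n^2+b_{n+1}^2)-2\lambda_n\langle Ay_n,y_n-u\rangle\\&-2\langle f_n,x_n-u\rangle+2|f_n|(a_n+b_{n+1})+2\bar h|f_{n-1}|b_{n+1}.\end{aligned}$$

For some $K_0>0$, the last two terms total at most $2\sigma(a_n^2+b_{n+1}^2)+K_0(|f_n|^2+|f_{n-1}|^2)$. Take $Y_n=cb_n^2+K_0|f_{n-1}|^2+\sigma D_n$. □

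For $u\in S$ define

$$R_n(u)=2\mu_{n-1}\langle Au,x_{n-1}-u\rangle\ge0,\qquad E_n(u)=X_n(u)+R_n(u).$$

Monotonicity and (3.2) give $2\lambda_n\langle Ay_n,y_n-u\rangle\ge R_{n+1}(u)-\pi_nR_n(u)$. Therefore

$$E_{n+1}(u)\le E_n(u)-\sigma(D_n+D_{n+1})-\kappa_nR_n(u)-2\langle f_n,x_n-u\rangle+K|f_n|^2. \tag{3.5}$$

### 3.3. Weak cluster points

**Lemma 3.3.** *If $x_n\rightharpoonup u$ and $D_n\to0$ along a subsequence, then $u\in S$ and $Ay_{n-1}\rightharpoonup Au$ along that subsequence.*

*Proof.* Along the subsequence, $y_{n-1}\rightharpoonup u\in C$, the vectors $Ay_{n-1}$ are bounded, and $g_n-Ay_{n-1}\to0$. Pass to any further subsequence on which $Ay_{n-1}$ has a weak limit $g$. By (3.3), $\limsup\langle Ay_{n-1},y_{n-1}\rangle\le\langle g,x\rangle$ for $x\in C$. Letting $n\to\infty$ in $\langle Ay_{n-1}-Ay,y_{n-1}-y\rangle\ge0$ then gives

$$\langle g,x-y\rangle\ge\langle Ay,u-y\rangle\quad\forall(x,y)\in C\times H.$$

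Taking $x=u$ and letting $y\to u$ along lines shows that $g=Au$. Taking $y=u$ shows that $u\in S$. □

## 4. Convergence analysis

We now assume (C1) and (C2), and write $X_n,R_n,E_n$ for the values at $u=x_*$.

### 4.1. Effect of the viscosity term

**Lemma 4.1.** *There are numbers $\varepsilon_n\ge0$ with $\varepsilon_n\to0$ such that, for large $n$,*

$$E_{n+1}\le E_n-\tfrac\sigma2(D_n+D_{n+1})-\kappa_nR_n-(1-\rho)\alpha_nX_n+\alpha_n\varepsilon_n. \tag{4.1}$$

*Proof.* Let $d_n=|x_n-x_*|$. We have

$$\langle Fx_n,x_n-x_*\rangle\ge(1-\rho)d_n^2+\langle Fx_*,x_n-x_*\rangle,$$

as well as $|Fx_n|^2\le K(1+d_n^2)$ and $X_n\le d_n^2+KD_n$. As $\alpha_n\to0$, (3.5) yields (4.1) with $\varepsilon_n=K\alpha_n+\max\{\xi_n,0\}$, where

$$\xi_n=-2\langle Fx_*,x_n-x_*\rangle-\frac{1-\rho}2d_n^2-\frac{\sigma D_n}{4\alpha_n}.$$

Suppose that $\xi_n\ge\varepsilon>0$ along a subsequence. Along it, $(x_n)$ is bounded and $D_n\to0$. A weak cluster point $u$ then lies in $S$ by Lemma 3.3 and satisfies $\langle Fx_*,u-x_*\rangle<0$, contrary to (2.2). □

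**Remark 4.1.** In (4.1) the viscosity contracts $X_n$ but not $R_n$. If the step-sizes grow at full speed, then $\kappa_n=0$, and the errors $\alpha_n\varepsilon_n$ can accumulate in $R_n$ while $x_n$ stays close to $x_*$. In Section 5 this stored amount is converted into a long excursion. To prove Theorem 2.1(a), we must prevent the energy from sitting in $R_n$ most of the time and passing into $X_n$ just when the step-size drops.

### 4.2. Effect of the cap

In the rest of Section 4 the hypotheses of Theorem 2.1(a) are in force. We put $M=M(\nu)$ and $B_n=1+\max_{1\le j\le n}E_j$.

**Lemma 4.2.** *For $0\le m\le n$,*

$$\alpha([m,n])\le M+\alpha_m\big(K+\log_l(1/\Pi_{m,n})\big). \tag{4.2}$$

*Moreover, $\sum_{j=0}^k\alpha_j\Pi_{j,k}\le K$ for all $k$.*

*Proof.* Let $d\ge0$ be the least integer with $\delta l^{d-2}\Pi_{m,n}\inf_j\lambda_j\ge1$. By (3.1a), $\nu_j\ge\lambda_j\ge l^{j-m-d}$ for $m+d\le j\le n$. So $[m+d,n]$ is free or empty, which proves (4.2).

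It follows that $\Pi_{j,k}\le Kl^{-\alpha([j,k])}$. The sum in the statement is therefore at most $K\int_0^\infty l^{-s}\,ds$. □

The next lemma shows that, after a large step, the iterates can hardly move until the later step-sizes add up to a comparable amount or the viscosity has had time to act. Its proof uses the averaging device behind ergodic estimates and the transportation formula of [3].

**Lemma 4.3.** *For $1\le k<n$,*

$$|x_n-x_k|^2\le KD_{k+1}+KB_n\sum_{j=k+1}^{n-1}\Big(\alpha_j+\frac{\lambda_j}{\lambda_k}\Big). \tag{4.3}$$

*Proof.* We have $X_{k+1}(x_k)\le KD_{k+1}$, so we may suppose that $n\ge k+2$. Let $u\in\{x_1,\dots,x_n\}$ and $1\le j<n$. Then $X_j(u)$ and $|Fx_j|^2$ are at most $KB_n$, and (3.4) gives

$$2\lambda_j\langle Ay_j,u-y_j\rangle\ge X_{j+1}(u)-X_j(u)-KB_n\alpha_j. \tag{4.4}$$

Define an affine function $\phi$ on $H$ by

$$\mu_k\phi(y)=\Pi_{0,k}\mu_0\langle Ax_0,y-x_0\rangle+\sum_{j=1}^k\Pi_{j,k}\lambda_j\langle Ay_j,y-y_j\rangle.$$

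By (3.2), the weights on the right add up to $\mu_k$, and the corresponding barycenter of $x_0,y_1,\dots,y_k$ is $x_k$. Monotonicity thus gives $\phi(y)\le\langle Ay,y-x_k\rangle$ for all $y\in H$. In particular, $\phi(x_k)\le0$.

The numbers $\Pi_{j,k}$ are nondecreasing in $j$ and at most $1$. Summation by parts therefore gives

$$\sum_{j=1}^k\Pi_{j,k}\big(X_{j+1}(u)-X_j(u)\big)\ge-\max_{1\le j\le k}X_j(u).$$

With (4.4) and Lemma 4.2, this shows that $\mu_k\phi(u)\ge-KB_n$. Hence, by (3.2),

$$\begin{aligned}\sum_{j=k+1}^{n-1}\lambda_j\langle Ay_j,y_j-x_k\rangle&\ge\sum_{j=k+1}^{n-1}\lambda_j\phi(y_j)\\&=\mu_{n-1}\phi(x_{n-1})+\sum_{j=k+1}^{n-2}\kappa_{j+1}\mu_j\phi(x_j)-\pi_{k+1}\mu_k\phi(x_k)\\&\ge-KB_n\sum_{j=k+1}^{n-1}\frac{\lambda_j}{\lambda_k}.\end{aligned}$$

It remains to sum (4.4) with $u=x_k$ over $k<j<n$. □

### 4.3. Decrease of the energy

For each $m$, let $m'$ be the least integer with $\alpha([m,m'-1])\ge M+1$. This mass is at most $M+2$, so (4.1) gives

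$$E_j\le E_i+o(1)\quad\text{uniformly for } m\le i\le j\le m',\text{ as } m\to\infty. \tag{4.5}$$

**Lemma 4.4.** *For each $\varepsilon>0$ there is $\eta>0$ such that, for all large $m$, the inequality $E_m\ge\varepsilon B_m$ implies $E_{m'}\le E_m-\eta B_m$.*

*Proof.* Suppose not. Then, along a sequence $m\to\infty$ and with $B=B_m$, we have $E_m\ge\varepsilon B$ and $E_{m'}\ge E_m-o(B)$. In this proof $K$ may depend on $\varepsilon$. Put $J=[m,m'-1]$. By (4.1) and (4.5), $B_{m'}\le2B$, $E_j\ge\varepsilon B-o(B)$ on $J$, and

$$\sum_{j\in J}(D_j+\kappa_jR_j+\alpha_jX_j)=o(B). \tag{4.6}$$

(A) Call $j\in J$ *near* if $|x_j-x_*|\le\frac14\sqrt{\varepsilon B}$, and *far* if $|x_j-x_*|\ge\frac12\sqrt{\varepsilon B}$. Let $Z$ be the set of indexes in $J$ that are not near. By (4.6), $\alpha(Z)=o(1)$.

If $j$ is not far, then $R_j=E_j-X_j\ge\varepsilon B/2$. So the corresponding $\kappa_j$ have sum $o(1)$, and the product of the corresponding $\pi_j$ is at least $1/2$.

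(B) Let $n<\tilde n$ be consecutive near indexes, with $T=\tilde n-n-1\ge1$. We claim that $\Pi_{n,\tilde n}\ge K^{-T}$.

Let $i$ be the last far index between them, or $i=n$ if there is none. Put $\Sigma_k=\lambda_k+\dots+\lambda_{\tilde n}$. For $i\le k\le\tilde n$ we have $\Pi_{k,\tilde n}\ge1/2$ by (A). Thus (3.1a) gives $\Sigma_i\le K\lambda_{\tilde n}$.

For $n\le k<i$, one of $|x_i-x_k|$ and $|x_{\tilde n}-x_k|$ is at least $\frac18\sqrt{\varepsilon B}$. Since $D_{k+1}=o(B)$ and $\alpha(Z)=o(1)$, Lemma 4.3 gives

$$\varepsilon/64\le o(1)+K\Sigma_{k+1}/\lambda_k.$$

Hence $\Sigma_k\le K\Sigma_{k+1}$. We conclude that $\lambda_n\le K^{T+1}\lambda_{\tilde n}$, and the claim follows from (3.1b).

(C) Let $n_1$ and $n_2$ be the first and last near indexes. By (A) and (B), $\Pi_{n_1,n_2}\ge\frac12K^{-\#Z}$.

Condition (R2) gives $\alpha_j/\alpha_{j+1}\le1+K\alpha_j$. As $\alpha(J)\le M+2$, it follows that $\alpha_m\le K\alpha_j$ on $J$. Hence $\alpha_{n_1}\#Z\le K\alpha(Z)=o(1)$, and (4.2) yields $\alpha([n_1,n_2])\le M+o(1)$. But this mass is at least $\alpha(J)-\alpha(Z)\ge M+1-o(1)$, a contradiction. □

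## 5. Construction of a divergent example

In this section we assume (C2) and (R1). The coordinates of $x\in\mathbb R^5$ are $t(x),z(x),s(x),w(x),v(x)$, with unit vectors $e_t,\dots,e_v$. We write $t_n=t(x_n)$, and so on. The mappings are

$$Ax=e_v+s(x)e_w-w(x)e_s,\qquad Qx=q:=e_v-e_t. \tag{5.1}$$

The linear part of $A$ is skew, and (1.2) holds with $L=1$. A sixth coordinate will be added in Section 5.2.

**Definition 5.1.** A *model* is a pair $(P,p)$, where $P\subset\mathbb R^5$ is a finite set containing $0$, $q$ and $p$, such that $t(p)\ge0$, $z(p)=w(p)=0$, and

$$\langle Ap,x-p\rangle>0\quad\forall x\in P\setminus\{p\}.$$

We put $C(P)=\operatorname{conv}P+\mathbb R_+e_t$.

For instance, $(\{0,q\},0)$ is a model. In any model, $p$ solves (1.1) on $C(P)$. Every solution $u$ satisfies $\langle Ap,u-p\rangle\le0$ by monotonicity, and so lies on the ray $p+\mathbb R_+e_t$. Hence $x_*=p$.

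### 5.1. One excursion

We add points to a model so that an iteration resting at $p$ travels far along the ray. All new points will lie in the thin set

$$\Omega_\varepsilon(p)=\{p+\tau e_t+\xi\mid\tau\ge0,\ |\xi|\le\varepsilon\min\{1,\tau\}\}.$$

The idea comes from (3.2): when $\pi_n=1$, a coordinate of $x_n$ that decays like $1/\mu_n$ is invisible in $y_n$. We let $\mu_nw_n$ grow slowly, while a zigzag in $z$ keeps (2.3a) true. A small shift of the solution in the direction $e_s$ makes $\mu_nw_n$ contribute to $R_{n+1}$.

Put $b=l^{1/8}>1$.

**Lemma 5.1.** *Let $(P,p)$ be a model, $\varepsilon>0$ and $T\ge1$. Every sufficiently small $\eta>0$ has the following property. Let $N\ge2$ and positive numbers $(\lambda_n)$ satisfy*

$$\alpha_N\le\eta,\qquad\lambda_N\ge1,\qquad\lambda_n=r_n\ \text{ and }\ b^7\le h_n\le b^8\ \text{ for } n\ge N. \tag{5.2}$$

*Put $x_n=p$ for $n\le N$. Then there are $N_2>N$ with $\alpha([N,N_2])\le\eta^{-3}$ and points $x_{N+1},\dots,x_{N_2},p'\in\Omega_\varepsilon(p)$ such that, with $P'=P\cup\{x_{N+1},\dots,x_{N_2},p'\}$:*

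*(i) $(P',p')$ is a model, $|p'-p|\le\varepsilon$ and $t_{N_2}\ge T$;*

*(ii) for $N\le n<N_2$, with $y_n$ given by (2.1a), both (2.3a) and (2.1b) hold for $C=C(P')$;*

*(iii) if $0\le n<N$ and $\lambda_n\le\lambda_{N-1}$, then $\langle\lambda_nAp+\alpha_nFp,x-p\rangle\ge0$ for all $x\in P'\setminus P$.*

*Proof.* Put $a=Ap=e_v+s(p)e_w$. The constants in $O(\cdot)$ depend only on $P,p,T,\delta,c$.

(A) *The coordinate $t$.* Let $N_1$ be the first index with $\alpha([N+1,N_1])\ge\eta^{-5/2}$. For $n\ge1$ write

$$\tau_n=t_n-t_{n-1},\qquad\psi_n=\tau_n+\alpha_{n-1}(1+t_{n-1}),\qquad\beta_n=\psi_n/\lambda_{n-1}.$$

We define $t_n$ for $n>N$ by

$$\tau_n=\eta^3\alpha_{n-1}+\eta\alpha_Nb^{5(N+1-n)}\quad(N<n\le N_1),\qquad\psi_n=b^5\psi_{n-1}\quad(n>N_1).$$

By (R1), as long as the earlier increments are nonnegative,

$$\alpha_{n-1}(1+t_{n-1})\le\alpha_{n-2}(1+t_{n-2})+\alpha_{n-1}\tau_{n-1}\le\psi_{n-1}.$$

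For $n>N_1$ this gives $\tau_n\ge(1-b^{-5})\psi_n>0$ by induction. For $N+1<n\le N_1$ it gives $\psi_n\le(1+\eta)\psi_{n-1}$, because $\tau_n\le\tau_{n-1}$. Also $\psi_{N+1}\le(1+2\eta)\psi_N$. Thus $\psi_n\le b^5\psi_{n-1}$ for all $n>N$, and (5.2) yields

$$\beta_n\le b^{-2}\beta_{n-1},\qquad\beta_n=O(\eta)\qquad(n>N). \tag{5.3}$$

Since $\tau_n\ge(1-b^{-5})\tau_{N_1}$ for $n>N_1$, we also have

$$\eta^3\alpha_{n-1}+\eta\alpha_Nb^{5(N+1-n)}=O(\tau_n)\qquad(n>N). \tag{5.4}$$

Note that $t_{N_1}-t_N=O(\eta^{1/2})$ and $\alpha_{N_1}\le\psi_{N_1}=O(\eta)$. Let $N_2$ be the first index after $N_1$ with $(1-b^{-5})\psi_{N_2}\ge T$. Then $t_{N_2}\ge T$, while $\psi_n$ and $t_n$ are $O(1)$ for $n\le N_2$. Moreover $N_2-N_1=O(\log(1/\alpha_{N_1}))$, so

$$\alpha([N,N_2])\le\eta^{-5/2}+O(1)\le\eta^{-3}.$$

(B) *The other coordinates.* For $N<n\le N_2$ put

$$z_n=(-1)^n\eta^2\alpha_n,\qquad s_n=s(p),\qquad w_n=\frac c{2\mu_n}\sum_{j=N+1}^n|z_j|,$$

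and determine $v_n$ from

$$\langle a,\dot x_n\rangle=-b\beta_n\tau_n. \tag{5.5}$$

We have $0\le w_n\le\eta^2\alpha_N(n-N)b^{7(N-n)}$. With (5.3)–(5.5), this gives

$$|z_n|+|z_{n-1}|\le2\eta^2\alpha_{n-1},\qquad|\dot w_n|+|\dot v_n|=O(\eta\tau_n). \tag{5.6}$$

Since $|z_n|\le\eta\tau_{N+1}$, the part of $x_n-p$ orthogonal to $e_t$ is $O(\eta)(t_n-t_N)$. As $t_n=O(1)$, it follows that $x_n\in\Omega_\varepsilon(p)$.

Define $p'$ by

$$t(p')=t(p)+\eta^{1/8},\quad s(p')=s(p)+\eta^{1/4},\quad z(p')=w(p')=0,\quad\langle a,p'-x_{N_1}\rangle=0.$$

Because $|x_{N_1}-p|=O(\eta^{1/2})$, both $p'-p$ and $p'-x_{N_1}$ equal $\eta^{1/8}e_t+O(\eta^{1/4})$. In particular, $p'\in\Omega_\varepsilon(p)$ and $|p'-p|\le\varepsilon$.

(C) *The step-size test.* By (3.2),

$$Ay_n=a-\frac{c|z_n|}{2\lambda_n}e_s\qquad(n\le N_2).$$

Moreover $(-1)^nz(y_n)\ge|z_n|$. Since $h_n\le l<2$ for $n\ge N$, we obtain

$$\lambda_n|Ay_n-Ay_{n-1}|\le c(|z_n|+|z_{n-1}|)\le c|y_n-y_{n-1}|.$$

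(D) *The projections.* For $1\le n\le N_2$, the vector in (3.3) is $g_n=a+\beta_nk_n$, where

$$k_n=\frac1{\psi_n}\Big(\dot x_n+\alpha_{n-1}(x_{n-1}-q)-\frac c2|z_{n-1}|e_s\Big).$$

From $\psi_n\ge\tau_n+\alpha_{n-1}$ and (5.6) we get $t(k_n)=1$, $z(k_n)=O(\eta^2)$ and $|k_n|=O(1)$. So, for $N<j\le N_2$, (5.4) and (5.6) give

$$\langle k_n,\dot x_j\rangle=\tau_j+O(\eta^4\alpha_{j-1})+O(\eta\tau_j)=(1+O(\eta))\tau_j.$$

By (5.5),

$$\langle g_n,\dot x_j\rangle=\tau_j\big((1+O(\eta))\beta_n-b\beta_j\big). \tag{5.7}$$

Suppose that $n>N$, or that $n\le N$ and $\lambda_{n-1}\le\lambda_{N-1}$. In the second case $\beta_n\ge\beta_N$. By (5.3), we have $\beta_j\ge\beta_n$ for $N<j\le n$, and $\beta_j\le b^{-2}\beta_n$ for $j>\max\{n,N\}$. Thus (5.7) is negative for $j\le n$ and positive for $j>n$. It follows that

$$\langle g_n,x_j-x_n\rangle\ge0\qquad(N\le j\le N_2).$$

In addition, $\langle g_n,p'-x_{N_1}\rangle=\beta_n(\eta^{1/8}+O(\eta^{1/4}))>0$, so $\langle g_n,p'-x_n\rangle\ge0$. For $n\le N$ this proves (iii).

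For $n>N$ we also have $\langle g_n,e_t\rangle>0$ and

$$\langle g_n,x-x_n\rangle\ge\langle g_n,x-p\rangle=\langle a,x-p\rangle+O(\eta)>0\quad\forall x\in P\setminus\{p\}.$$

Hence (3.3) holds on $C(P')$, which completes (ii).

(E) *The new solution.* We have $Ap'=a+\eta^{1/4}e_w$. For $x\in P\setminus\{p\}$, this gives $\langle Ap',x-p'\rangle=\langle a,x-p\rangle+O(\eta^{1/8})>0$. For $N\le n\le N_2$,

$$\langle Ap',x_n-p'\rangle=\langle a,x_n-x_{N_1}\rangle+\eta^{1/4}w_n. \tag{5.8}$$

If $n\le N_1$, this is positive by (5.5), since $w_n\ge0$ and $w_{N_1}>0$. If $n>N_1$, then

$$\langle a,x_{N_1}-x_n\rangle\le b\sum_{j=N_1+1}^n\frac{\psi_j^2}{\lambda_{j-1}}=O(1/\lambda_n),$$

because consecutive terms of the sum grow by a factor of at least $b^{10}/b^8$. On the other hand,

$$\eta^{1/4}w_n\ge\frac{c\,\eta^{-1/4}}{2(1+l/\delta)\lambda_n}.$$

So (5.8) is positive for small $\eta$, and (i) is proved. □

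### 5.2. Stability of the line search

Adding points to $P$ perturbs the earlier iterates, and the decisions of PRGS are discontinuous. A sixth coordinate overcomes this difficulty.

A *datum* is a triple $\mathbf d=(C,\zeta,\bar\nu)$. Here $C\subset\mathbb R^5$ is a closed convex set containing $0$ and $q$, $\zeta\ge1$, and $\bar\nu\in\{1,\infty\}^{\mathbb N}$. The data form a complete metric space, with the Hausdorff distance (truncated at $1$) for $C$ and a product metric for $\bar\nu$.

The *run* of $\mathbf d$ is Algorithm 2.1 with PRGS and caps $\bar\nu$ on $C\times\mathbb R\subset\mathbb R^6$. The mappings are (5.1) with sixth component zero. The run starts from $x_{-1}=x_0=(0,\zeta)$, $y_{-1}=0$, $\lambda_{-2}=1$, and a number $\lambda_{-1}\in(0,1)$ to be chosen below. In every run, $h_n\le l$ and $\lambda_n\ge\underline\lambda$.

From now on $x_n$ and $y_n$ denote the components in $\mathbb R^5$. The sixth coordinate of the $n$-th iterate is $\zeta\zeta_n$, where $\zeta_n=\prod_{0\le j<n}(1-\alpha_j)$. It affects the other coordinates only through the test (2.3a), which reads

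$$\lambda_n^2|Ay_n-Ay_{n-1}|^2\le c^2\big(|y_n-y_{n-1}|^2+\zeta^2\Delta_n^2\big). \tag{5.9}$$

Here $\Delta_0=1$, and $\Delta_n=(1+\theta_n)\dot\zeta_n-\theta_{n-1}\dot\zeta_{n-1}$ for $n\ge1$.

We choose $\lambda_{-1}$ so that $\Delta_n\ne0$ for every $n$ in every run. To see that this is possible, note first that $\Delta_1\neq0$. For $n\ge2$, fix the backtracking exponents $i_0,\dots,i_n$. Then $\Delta_n=0$ means that

$$\frac{h_{n-1}}{\delta+\gamma^{i_n}\sqrt{\delta+h_{n-1}}}=\frac{\dot\zeta_n}{\dot\zeta_{n-1}}.$$

The left side is strictly increasing in $h_{n-1}$, which is strictly increasing in $\lambda_{-1}$. So only countably many values of $\lambda_{-1}$ have to be avoided.

**Lemma 5.2.** *Let $\mathbf d$ be a datum and $n_0\ge0$. Let $\mathbf d'$ be obtained by any sufficiently small increase of $\zeta$. On a neighborhood of $\mathbf d'$, the step-sizes $\lambda_0,\dots,\lambda_{n_0}$ are those of $\mathbf d$, and $x_0,\dots,x_{n_0+1}$ depend continuously on the datum. At $\mathbf d'$ these iterates are those of $\mathbf d$.*

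*Proof.* Only finitely many trials are made up to index $n_0$. A rejected trial either exceeds the cap or violates (5.9), and it remains rejected after a small increase of $\zeta$. Since $\Delta_n\ne0$, every accepted trial now satisfies (5.9) strictly. The assertion follows by induction on $n$, because $P_Cx$ is jointly continuous in $x$ and $C$. □

### 5.3. Inserting an excursion into a run

We treat two cases together. For Theorem 2.1(b), $\nu$ is the given sequence and $\nu^\circ=1$. For Theorem 2.3, we take $\nu\equiv\infty$ and $\nu^\circ=\infty$. In both cases $M(\nu)=\infty$.

A datum is *admissible* if it meets three requirements:

- $C=C(P)$ for a model $(P,p)$;
- $\bar\nu_n\ge\nu^\circ$ for all $n$, with equality for large $n$;
- its run satisfies $\lambda_n\le\nu_n$ for all $n$.

**Lemma 5.3.** *Let $\mathbf d$ be admissible with model $(P,p)$. Let $U$ be a neighborhood of $\mathbf d$, $\varepsilon>0$ and $T\ge1$. Then $U$ contains an admissible datum, with a model $(P',p')$ satisfying $|p'-p|\le\varepsilon$, whose run has an iterate with $t_n\ge T$.*

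*Proof.* (A) *The run comes to rest.* The set $C(P)\times\mathbb R$ is polyhedral. By Theorem 2.2(b), whose proof does not use the present section, $x_n$ lies on the ray $p+\mathbb R_+e_t$ for large $n$. Each iterate is then also the projection onto this ray, so

$$t_{n+1}=\max\{t(p),\,t_n-\alpha_n(1+t_n)\}.$$

Since $\sum_n\alpha_n=\infty$, we have $x_n=p$ for large $n$.

Choose $n_0$ so large that, for $n\ge n_0-3$, we have $x_n=p$, $\bar\nu_n=\nu^\circ$, and

$$\langle\lambda Ap+\alpha_nFp,x-p\rangle>0\quad\text{for all }\lambda\ge\underline\lambda\text{ and } x\in(P\setminus\{p\})\cup\{p+e_t\}. \tag{5.10}$$

We also require that changing the caps after $n_0$, together with small changes of $C$ and $\zeta$, keeps the datum in $U$. Now increase $\zeta$ slightly, as in Lemma 5.2.

(B) *The rest survives thin perturbations.* Let $P'\supset P$ be finite with $P'\setminus P\subset\Omega_\varepsilon(p)$. Then $C(P')$ is within Hausdorff distance $\varepsilon$ of $C(P)$. After decreasing $\varepsilon$, we may suppose that every such replacement keeps the datum in $U$ and leaves $\lambda_0,\dots,\lambda_{n_0}$ unchanged.

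For $n_0-2\le n\le n_0$, the point projected in (2.1b) is $p-g$, where $g\to\lambda_nAp+\alpha_nFp$ uniformly in $P'$ as $\varepsilon\to0$. For small $\varepsilon$, (5.10) gives $\langle g,x-p\rangle\ge0$ on $P$ and $\langle g,e_t\rangle\ge\varepsilon|g|$. The latter implies $\langle g,x-p\rangle\ge0$ on $\Omega_\varepsilon(p)$. Hence we can fix $\varepsilon$ so that, for every such $P'$,

$$x_{n_0-1}=x_{n_0}=x_{n_0+1}=p. \tag{5.11}$$

(C) *The step-sizes.* Take $\eta$ from Lemma 5.1. The iterates of $h\mapsto\sqrt{\delta+h}$ starting at $0$ increase to $l$. Fix an even integer $N_*$ such that the $(N_*/2)$-th iterate exceeds $b^7$ and $\delta l^{N_*/2-3}\underline\lambda\ge1$.

Every terminal segment of a free interval is free. Since $M(\nu)=\infty$, there is therefore a free interval $[m,m_1]$ with $m>n_0$, $\alpha_m\le\eta$ and mass greater than $N_*+\eta^{-3}$. Set $\bar\nu_n=\infty$ for $m<n\le m_1$, and keep the other caps.

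Extend $\lambda_0,\dots,\lambda_{n_0}$ as follows. For $n_0<n\le m$, let $\lambda_n$ be the largest number $\gamma^ir_n$ not exceeding $\nu^\circ$. For $n>m$, let $\lambda_n=r_n$. As in Lemma 2.1, $\lambda_n\ge\underline\lambda$.

Put $N=m+N_*$. We have $b^7\le h_n\le b^8$ for $n\ge m+N_*/2$, and

$$\lambda_{N-1}\ge\max\{1,\lambda_n\}\qquad(n_0<n<N). \tag{5.12}$$

Indeed, (3.1a) gives $\lambda_{N-1}\ge\lambda_n/\underline\lambda$ whenever $n\le m+N_*/2$ and $\Pi_{n,N-1}=1$. At later indexes the step-sizes increase. The remaining indexes occur only if $\nu^\circ=1$, and there $\lambda_n\le1$.

Thus (5.2) holds. Let $(P',p')$ and $N_2$ be given by Lemma 5.1. Comparing masses shows that $N_2\le m_1$.

(D) *The new run.* We check by induction, starting from (5.11), that the run on $C(P')$ has the prescribed step-sizes and iterates up to $x_{N_2}$.

For $n_0<n<N$, the point $y_{n-1}$ and all trial points equal $p$. So only the cap can cause a rejection, and PRGS selects the prescribed $\lambda_n$. Then $x_{n+1}=p$ by (5.10), (5.12) and Lemma 5.1(iii).

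For $N\le n<N_2$, Lemma 5.1(ii) shows that the first trial satisfies (5.9) and produces the prescribed point. Hence $t_{N_2}\ge T$.

Finally, $\lambda_n\le\nu_n$ throughout the new run. Only the case $\nu^\circ=1$ needs checking. The step-sizes up to $n_0$ are unchanged. For $m<n\le m_1$ we have $\lambda_n\le l^{n-m}\le\nu_n$, and all the others are at most $1$. □

## 6. Proofs of Theorems 2.1, 2.2 and 2.3

### 6.1. Proof of Theorem 2.2

(a) By (3.5), for every $u\in S$ the sequence $(E_n(u))$ converges, $\sum_nD_n<\infty$ and $\sum_n\kappa_nR_n(u)<\infty$. So $(x_n)$ is bounded and $y_n-y_{n-1}\to0$. By Lemma 3.3, all weak cluster points lie in $S$. Let $u$ and $u'$ be two of them.

We use Opial's argument in the following form: *$u=u'$ if each of these points is the weak limit of a subsequence along which $R_n(u)-R_n(u')\to0$.* Indeed, the limit of $E_n(u)-E_n(u')$ then equals both $-|u-u'|^2$ and $|u-u'|^2$.

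If $Au=Au'$, then $\langle Au,u'-u\rangle=0$ and $R_n(u)=R_n(u')$. Consequently, two cluster points with the same image under $A$ coincide.

Suppose first that $\sum_n\kappa_n<\infty$. By (3.1a), $\lambda_n\ge l^n/K$, so (2.3a) shows that $(Ay_n)$ converges. Lemma 3.3 gives $Au=Au'$, and hence $u=u'$.

Suppose now that $\sum_n\kappa_n=\infty$. For each $n$, let $n^+$ be the first index with $\kappa_{n+1}+\dots+\kappa_{n^+}\ge1/2$. Let $n^*$ minimize $R_j(u)+R_j(u')$ over $n<j\le n^+$. Then $R_{n^*}(u)+R_{n^*}(u')\to0$. For $n\le j<n^*$ we have $\Pi_{n,j}\ge1/2$, so (2.3a) and (3.1a) give

$$|Ay_{n^*-1}-Ay_{n-1}|\le K\sum_{j\ge n}l^{\,n-j}|y_j-y_{j-1}|\to0.$$

If $x_{n_k}\rightharpoonup u$, Lemma 3.3 now shows that every weak cluster point of $(x_{n_k^*})$ has image $Au$, and therefore equals $u$. Thus $x_{n_k^*}\rightharpoonup u$. The same reasoning applies to $u'$, and Opial's argument gives $u=u'$.

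(b) We use the classical identification of an exposed face (see [4]). The set $C$ has finitely many normal cones, all closed. So every normal cone that comes sufficiently close to $-Ax_*$ contains it.

Let $\varepsilon>0$ be small. If $X_n\le\varepsilon$, then $|g_n-Ax_*|\le K\sqrt\varepsilon$. By (3.3), $-Ax_*$ is then normal to $C$ at $x_n$. Hence $\langle Ax_*,x_n-x_*\rangle=0$ and $R_{n+1}=0$. If moreover $D_{n+1}\le\varepsilon$, then $E_{n+1}\le K\varepsilon$. When $X_n>\varepsilon$ or $D_{n+1}>\varepsilon$ we use (4.1). For large $n$ this yields

$$E_{n+1}\le\max\{K\varepsilon,\ E_n-\tfrac12(1-\rho)\varepsilon\alpha_n\}.$$

Since $\sum_n\alpha_n=\infty$, we get $\limsup E_n\le K\varepsilon$. Thus $E_n\to0$, and both assertions follow.

(c) Here $\kappa_n\ge\chi\alpha_n$. By (4.1),

$$E_{n+1}\le\big(1-\min\{\chi,1-\rho\}\alpha_n\big)E_n+\alpha_n\varepsilon_n$$

for large $n$. Since $\sum_n\alpha_n=\infty$ and $\varepsilon_n\to0$, this implies $E_n\to0$ (see [7, Lemma 4.7]). □

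### 6.2. Proof of Theorem 2.1(a)

Fix $\varepsilon\in(0,1/6]$ and take $\eta$ from Lemma 4.4. Choose $m_0$ so large that, for $m\ge m_0$, the lemma applies and the error in (4.5) is at most $\varepsilon$. With $m_{k+1}=m_k'$, we obtain

$$E_{m_{k+1}}\le\max\{E_{m_k}-\eta,\ 2\varepsilon B_{m_k}\},\qquad E_j\le E_{m_k}+\varepsilon\quad(m_k\le j\le m_{k+1}).$$

By induction, $E_{m_k}\le B_{m_0}$ and $B_{m_k}\le3B_{m_0}$. So $B_\infty=\sup_nB_n$ is finite. The same inequalities then give $\limsup E_n\le\varepsilon(2B_\infty+1)$. Letting $\varepsilon\to0$ yields $x_n\to x_*$. □

### 6.3. Proofs of Theorems 2.1(b) and 2.3

Start with the model $(P_0,p_0)=(\{0,q\},0)$ and the admissible datum $\mathbf d_0=(C(P_0),1,\bar\nu\equiv\nu^\circ)$. Let $U_0$ be the closed unit ball around $\mathbf d_0$.

Suppose that an admissible datum $\mathbf d_{k-1}$ and a closed ball $U_{k-1}$ centered at it have been chosen. Lemma 5.3 gives an admissible datum in the interior of $U_{k-1}$, with a model $(P_k,p_k)$, such that $|p_k-p_{k-1}|\le2^{-k}$ and $t_{n_k}>k$ for some index $n_k$.

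Apply Lemma 5.2 with $n_0$ larger than $k$, than $n_k$, and than every index where $\bar\nu_n\ne\nu^\circ$. The resulting datum $\mathbf d_k$ is still admissible. It is the center of a closed ball $U_k\subset U_{k-1}$, of positive radius at most $2^{-k}$, on which every run satisfies

$$t_{n_k}>k,\qquad\lambda_n\le\nu_n\quad(n\le k).$$

The data $\mathbf d_k$ converge to a datum $\mathbf d=(C,\zeta,\bar\nu)$ that lies in every $U_k$. Its run is unbounded and satisfies $\lambda_n\le\nu_n$ for all $n$. It satisfies (2.3) by Lemma 2.1. In the case of Theorem 2.3, $\bar\nu\equiv\infty$.

The points $p_k$ converge to some $p\in C$. Passing to the limit in $\langle Ap_k,x-p_k\rangle\ge0$, $x\in C(P_k)$, shows that $(p,0)$ solves (1.1) on $C\times\mathbb R$. Finally, $q\in C$, so the constant mapping $Q$ satisfies (C1). □
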